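# Inexact ADMM Without Summable Errors or Multipliers: A Sharp $O(1/\sqrt{k})$ Tolerance for Convex Problems with Compact Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a directed network, the averaging step of the Alternating Direction Method of Multipliers (ADMM) is often computed only to a tolerance. Classical convergence theory requires summable errors and a Lagrange multiplier. We remove both requirements for finite-dimensional closed convex problems whose solution set is nonempty and compact. If the error at iteration $k$ is $O(1/\sqrt k)$, the distance from the last iterate to the solution set tends to zero. For worst-case errors this is the exact threshold: every non-increasing tolerance sequence that is not $O(1/\sqrt k)$ fails on some constrained two-agent problem in $\mathbb R^3$. Within the same class of problems, ADMM tolerates every vanishing error sequence if and only if the solution set is stable under small shifts and tilts of the data. On such problems, a small fixed tolerance $\varepsilon$ leaves asymptotic residuals of size $O(\sqrt\varepsilon)$.

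**keywords:** *Distributed optimization, ADMM, Douglas–Rachford splitting, approximate consensus, non-summable errors.*

## I. INTRODUCTION

Consider $n$ agents that communicate over a directed graph and wish to solve

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad\sum_{i=1}^n f_i(x).\tag{1}$$

The convex function $f_i$ is private to agent $i$. It may take the value $+\infty$, which encodes a local constraint. ADMM [2] solves (1) by alternating local minimizations with a network-wide average. The *D-DistADMM* algorithm of Khatana and Salapaka [1] makes this possible on directed graphs by running a consensus protocol until the average is known to a tolerance $\varepsilon$.

The hypotheses in [1] are unusually weak. The functions are closed, convex and bounded below, and the primal solution set is compact. No multiplier is assumed, and the errors do not decay. Theorem 2 of [1] asserts an ergodic bound $O(1/k)+O(\varepsilon)$ in this setting. Its proof uses the supremum of the diameters of all sublevel sets, which is infinite when the domain is unbounded. This leaves a basic question: if only the primal solution set is known to be compact, how accurate must the ADMM steps be?

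Earlier work falls into three groups. The first makes the errors negligible. The theorems of Rockafellar [5] and of Eckstein and Bertsekas [6] give convergence under summable errors when a primal-dual solution exists. Rates and relative-error variants appear in [7] and [8]. For directed graphs, [3] lets the tolerance decrease, while [4] computes exact averages and assumes a saddle point.

The second group allows non-summable disturbances. Zaslavski [9] studies the proximal point method. Richert and Cortés [10] prove integral input-to-state stability of saddle-point dynamics for linear programs with a compact primal-dual solution set. The robustness result in [11] rests on exponential stability.

The third group drops the multiplier. Ryu, Liu and Yin [12] analyze exact ADMM on such pathological problems.

The difficult case combines non-summable errors with a multiplier set that is unbounded or empty. Errors can then carry the dual variable arbitrarily far, and the usual Lyapunov estimate multiplies each error by that distance.

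In this article we treat this case for closed proper convex problems in finite dimension with a nonempty compact solution set. We prove three results.

1. Errors of size $O(1/\sqrt k)$ are always tolerated by the last iterate (Theorem 1). Such errors need not even be square summable.
2. No non-increasing tolerance sequence outside this class has the same guarantee, even when a multiplier exists (Theorem 2).
3. All vanishing errors are tolerated exactly when the problem is stable under shifts and tilts. On stable problems, small persistent errors of size $\varepsilon$ leave residuals $O(\sqrt\varepsilon)$ (Theorem 3).

The negative statements concern worst-case errors within the tolerance, rather than the errors produced by a particular graph.

The main tool is Lemma 4. As long as the primal iterates remain controlled, it bounds how much small errors can enlarge the oscillation of the iterates, however long they act. Its proof uses a packing argument, related in spirit to the finite-dimensional length bounds for self-contracted curves [13], [14].

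Section II states the problem. Section III describes the inexact method and the lemmas. Section IV contains the convergence results, and Section V the example that proves sharpness. Section VI concludes and gives the longer proofs.

## II. DEFINITIONS, PROBLEM FORMULATION AND ASSUMPTIONS

### A. Definitions, Notations and Assumptions

Norms are Euclidean. We write $\iota_K$ for the indicator function of a set $K$, $h^*$ for the convex conjugate of $h$, and $\operatorname{prox}_h(z)=\operatorname{argmin}_x\{h(x)+\frac12\|x-z\|^2\}$. Both $\operatorname{prox}_h$ and $2\operatorname{prox}_h-I$ are nonexpansive. These and other standard facts of convex analysis can be found in [15].

We study the problem

$$\text{minimize}\quad F(x)+g(y)\qquad\text{subject to}\quad x=y,\quad x,y\in\mathbb R^d.\tag{2}$$

**Assumption 1.** *The functions $F,g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex.*

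**Assumption 2.** *The optimal value $f^\star$ is finite, and $\Omega^*=\operatorname{argmin}(F+g)$ is nonempty and compact.*

The following is a form of Hadamard well-posedness [16].

**Definition 1.** Problem (2) is *stable* if for each $\eta>0$ there is $\delta>0$ with the following property. Whenever $\|u\|,\|q\|\le\delta$, every minimizer with finite value of

$$y\mapsto F(y+u)+g(y)-q^Ty\tag{3}$$

lies within distance $\eta$ of $\Omega^*$.

### B. Problem Formulation

Problem (1) is the *network case* of (2):

$$d=np,\qquad F(x)=\sum_{i=1}^nf_i(x_i),\qquad g=\iota_{\mathcal C},\qquad \mathcal C=\{y:y_1=\dots=y_n\}.$$

Here $\operatorname{prox}_g$ is the orthogonal projection $\Pi$ onto $\mathcal C$, which replaces every block by the average. This is the quantity that the consensus protocol of [1] approximates.

A constraint $Ax+By=c$ with injective $A$ and $B$ also reduces to (2), by taking $Ax$ and $c-By$ as the variables.

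## III. THE INEXACT ADMM METHOD

Fix $\gamma>0$ and arbitrary $y(0),\lambda(0)$. A *run* is a sequence satisfying

$$\begin{aligned}
x(k+1)&=\operatorname{prox}_{F/\gamma}\big(y(k)-\lambda(k)/\gamma\big)+e^x(k+1),\\
y(k+1)&=\operatorname{prox}_{g/\gamma}\big(x(k+1)+\lambda(k)/\gamma\big)+e^y(k+1),\\
\lambda(k+1)&=\lambda(k)+\gamma\big(x(k+1)-y(k+1)\big).
\end{aligned}\tag{4}$$

Its error at iteration $k$ is $\varepsilon(k)=\|e^x(k)\|+\|e^y(k)\|$. The errors may depend on the iterates in any way. A *network run* is a run in the network case with $e^x\equiv0$. This is the error model of [1, eq. (21)]. We write $\hat x(\ell)=\frac1\ell\sum_{k=1}^{\ell}x(k)$.

In all lemmas and proofs we take $\gamma=1$, $0\in\Omega^*$ and $f^\star=0$. This is achieved by dividing $F,g,\lambda$ by $\gamma$, translating, and subtracting a constant from $F$.

### A. Runs as perturbed orbits

We use the classical Douglas–Rachford form of ADMM [6]. For $z\in\mathbb R^d$ define

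$$Y=\operatorname{prox}_g(z),\qquad X=\operatorname{prox}_F(2Y-z),\qquad v=Y-X,\qquad w=Tz=z-v.$$

The vectors $a=2Y-z-X\in\partial F(X)$ and $b=z-Y\in\partial g(Y)$ satisfy $a+b=v$ and $w=X+b$. Put

$$G=F(X)+g(Y),\qquad\varphi=F^*(a)+g^*(b).$$

An *orbit* with errors $\xi_k$ is a sequence $z_{k+1}=Tz_k+\xi_{k+1}$. A subscript $k$ on the quantities above means evaluation at $z_k$. Thus

$$v_k=w_{k-1}-w_k+\xi_k.\tag{5}$$

**Lemma 1.** *(a) For every run, $z_k=y(k)+\lambda(k)$, $k\ge1$, is an orbit with $\|\xi_{k+1}\|\le3\varepsilon(k)+\varepsilon(k+1)$. Moreover,*

$$y(k)=Y_k+e^y(k),\qquad\|x(k+1)-X_k\|\le2\varepsilon(k)+\varepsilon(k+1).$$

*If $e^y\equiv0$, then $\xi_k=e^x(k)$.*

*(b) For a network run, let $S=2\Pi-I$. Then $z_k=S(y(k)-\lambda(k))$, $k\ge1$, is an orbit with*

$$X_k=x(k+1),\qquad\xi_{k+1}=S\big(2e^y(k+1)-e^y(k)\big).$$

*Proof.* (a) By (4), $z_k=x(k)+\lambda(k-1)$, so $y(k)=Y_k+e^y(k)$. Hence $y(k)-\lambda(k)=2Y_k-z_k+2e^y(k)$, which gives the bound on $x(k+1)$. Finally,

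$$z_{k+1}=x(k+1)+z_k-y(k)=Tz_k+\big(x(k+1)-X_k\big)-e^y(k).$$

(b) Since $S^2=I$, we have $2Y_k-z_k=y(k)-\lambda(k)$, so $X_k=x(k+1)$. Let $z'_k=y(k)+\lambda(k)$. Part (a) gives $z_k=z'_k+2Se^y(k)$ and $\lambda(k)=(I-\Pi)z'_k-e^y(k)$. Since $Tz_k=X_k+(I-\Pi)z_k$, it follows that $z'_{k+1}=X_k+\lambda(k)=Tz_k-Se^y(k)$. Adding $2Se^y(k+1)$ gives the claim. $\square$

### B. Basic estimates

**Lemma 2.** *Under Assumptions 1 and 2, for every $\eta>0$ there are $c,M>0$ such that, for all $x,y$,*

$$c\big(\operatorname{dist}(x,\Omega^*)-\eta\big)\le F(x)+g(y)+M\|x-y\|.$$

*Proof.* Call the right side $L_M(x,y)$. Let $\rho(x,y)$ be the distance to the compact convex set $\{(x',x'):x'\in\Omega^*\}$, on which $L_M=0$. Note that $\rho(x,y)\ge\operatorname{dist}(x,\Omega^*)$.

The open sets $\{L_M>1/M\}$ increase with $M$ and cover the compact set $\{\rho=\eta/2\}$, so one of them contains it. By convexity, $L_M\ge c\rho$ wherever $\rho\ge\eta/2$, with $c=2/(M\eta)$.

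Keep this $c$. The open sets $\{L_M>-c\eta/2\}$ cover the compact set $\{\rho\le\eta/2\}$. Increasing $M$ therefore gives the inequality there too. $\square$

**Lemma 3.** *For any two points $z,z'$, with primes denoting evaluation at $z'$,*

$$\varphi'\ge\varphi+v^T(w'-w)+X^Tv'-X'^Tv,\tag{6}$$

$$\|w-w'\|^2+\|v-v'\|^2\le\|z-z'\|^2,\tag{7}$$

$$\varphi\ge0,\qquad G+\varphi=v^Tw=\tfrac12\big(\|z\|^2-\|w\|^2-\|v\|^2\big).\tag{8}$$

*Along any part of an orbit on which $\|\xi_k\|\le\varepsilon$,*

$$\|w_{i+1}-w_{j+1}\|\le\|w_i-w_j\|+2\varepsilon,\qquad\|z_{i+1}-z_{j+1}\|\le\|z_i-z_j\|+2\varepsilon,\tag{9}$$

$$\|v_{k+1}\|^2\le\|v_k\|^2+\varepsilon^2.\tag{10}$$

*On such a part, let $[\,\cdot\,]_W$ denote the mean over $W=\{k+1,\dots,k+m\}$, and suppose $\operatorname{diam}\{w_k,\dots,w_{k+m}\}\le A$. Then $\Gamma=[v^Tw]_W-[v]_W^T[w]_W$ satisfies*

$$\Gamma\ge0,\qquad2\Gamma+\big[\|v\|^2\big]_W\le A^2/m+2\varepsilon A+\varepsilon^2.\tag{11}$$

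*Proof.* Since $X\in\partial F^*(a)$ and $Y\in\partial g^*(b)$,

$$\varphi'-\varphi\ge X^T(a'-a)+Y^T(b'-b)=X^T(v'-v)+v^T(b'-b).$$

Substituting $b=w-X$ gives (6). Adding (6) to its counterpart with $z$ and $z'$ exchanged gives the monotonicity relation $(v-v')^T(w-w')\ge0$. This implies (7), and hence (9).

In (8), we have $\varphi\ge-F(0)-g(0)=0$, and Fenchel's equality gives $G+\varphi=a^TX+b^TY=v^Tw$.

Put $\Delta v=v_{k+1}-v_k$. Monotonicity and (5) give $\Delta v^Tv_{k+1}\le\varepsilon\|\Delta v\|$. Hence $\|v_{k+1}\|^2-\|v_k\|^2\le2\varepsilon\|\Delta v\|-\|\Delta v\|^2\le\varepsilon^2$.

Averaging monotonicity over pairs in $W$ gives $\Gamma\ge0$. With $\tilde w=[w]_W$, each $i\in W$ satisfies

$$\begin{aligned}2v_i^T(w_i-\tilde w)+\|v_i\|^2&=\|z_i-\tilde w\|^2-\|w_i-\tilde w\|^2\\&\le\|w_{i-1}-\tilde w\|^2-\|w_i-\tilde w\|^2+2\varepsilon A+\varepsilon^2.\end{aligned}$$

Averaging over $i$ proves (11). $\square$

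### C. Oscillation of perturbed orbits

Estimates (9) and (10) allow errors to accumulate without bound. The next lemma limits this accumulation. It exploits the fact that (6) is a subgradient inequality up to a term involving the primal iterates.

Fix an even integer $N\ge2$, and set

$$Z=\frac{N^3-N}{6},\qquad\pi_i=\frac{i(N-i)}{Z}\quad(0\le i\le N).$$

These weights sum to one. For any sequence $u_k$, write $\bar u_k=\sum_i\pi_iu_{k+i}$. Define

$$A_k=\operatorname{diam}\{w_k,\dots,w_{k+N}\},\qquad V_k=2^{10}\frac ZN\,\bar\varphi_k+2\sum_{i=0}^{N-1}A_{k+i}^2\ \ge0.$$

**Lemma 4.** *Let $\kappa=2^{-13}$, $\varepsilon>0$, $R\ge0$ and $H=(R+\varepsilon N)/\kappa$. Suppose an orbit satisfies $\|\xi_k\|\le\varepsilon$ for $k_0<k\le k_1+2N$, and*

$$\frac1N\sum_{i=1}^N\|X_{k+i}\|\le R+\kappa A_k\qquad(k_0\le k\le k_1).\tag{12}$$

*Then:*

*(a) $V_k-V_{k+1}\ge A_k^2-H^2$ for $k_0\le k\le k_1$.*

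*(b) $A_{k_1}\le C_d\max\{A_{k_0},H\}$, where $C_d$ depends only on $d$.*

*Proof.* See Subsection VI-A. $\square$

## IV. CONVERGENCE RESULTS FOR INEXACT ADMM

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\gamma>0$, every initial point and every run with $\varepsilon(k)=O(1/\sqrt k)$,*

$$\operatorname{dist}(x(k),\Omega^*)\to0\qquad\text{and}\qquad x(k)-y(k)\to0.$$

*For a network run, also $F(\hat x(\ell))\to f^\star$.*

*Proof.* See Subsection VI-B. $\square$

**Theorem 2.** *Let $\varepsilon_k>0$ be non-increasing with $\sup_k\sqrt k\,\varepsilon_k=\infty$, and let $\gamma=1$. There is an instance of (1) with $n=2$ and $p=3$ with the following properties.*

*(a) Each $f_i$ is a linear function restricted to a compact convex set. The solution is unique, and a Lagrange multiplier exists.*

*(b) Some network run with $\varepsilon(k)\le\varepsilon_k$ for all $k$ satisfies*

$$\limsup_k\operatorname{dist}(x(k),\Omega^*)\ge1,\qquad\limsup_\ell F(\hat x(\ell))\ge f^\star+1.$$

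*Proof.* See Section V. $\square$

Other values of $\gamma$ are covered by multiplying the $f_i$ by $\gamma$. Thus a positive non-increasing tolerance sequence guarantees convergence on all problems satisfying Assumptions 1 and 2 **if and only if it is $O(1/\sqrt k)$**.

We next identify the problems that tolerate larger errors.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $\gamma>0$.*

*(a) Suppose that (2) is stable or that $\operatorname{dom}F$ is bounded. There are $C,\varepsilon_0>0$ such that every run with $\limsup_k\varepsilon(k)\le\varepsilon\le\varepsilon_0$, from any initial point, satisfies*

$$\limsup_k\big(\|x(k)-y(k)\|+\|y(k)-y(k-1)\|\big)\le C\sqrt\varepsilon.$$

*(b) The following statements are equivalent.*

- *(i) Problem (2) is stable.*
- *(ii) For each $\eta>0$ there is $\varepsilon>0$ such that every run with $\limsup_k\varepsilon(k)\le\varepsilon$ has $\limsup_k\operatorname{dist}(x(k),\Omega^*)\le\eta$.*
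- *(iii) Every run with $\varepsilon(k)\to0$ has $\operatorname{dist}(x(k),\Omega^*)\to0$.*

*In the network case, the equivalence also holds with (ii) and (iii) restricted to network runs.*

*Proof.* See Subsection VI-C. $\square$

Stability is weaker than the usual constraint qualification, as the next criterion shows.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and put $P(u)=\inf_y\{F(y+u)+g(y)\}$. If the restriction of $P$ to $\{P<\infty\}$ is upper semicontinuous at $0$, then (2) is stable.*

*Proof.* Let $y_m$ minimize (3) with finite value, for parameters $(u_m,q_m)\to0$. By hypothesis there are $y'_m$ with $F(y'_m+u_m)+g(y'_m)\le o(1)$. These points are bounded by Lemma 2. Comparing $y_m$ with $y'_m$ gives

$$F(y_m+u_m)+g(y_m)\le o(1)(1+\|y_m\|).$$

Lemma 2 now shows that $y_m$ is bounded, and then that $\operatorname{dist}(y_m,\Omega^*)\to0$. $\square$

A convex function is continuous relative to its domain on the relative interior of that domain. Proposition 1 therefore covers real-valued $F$ and, more generally, the condition $0\in\operatorname{ri}(\operatorname{dom}F-\operatorname{dom}g)$. It also covers every feasibility problem for closed convex sets with nonempty compact intersection, since then $P=0$ on its domain.

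A stable problem need not have a multiplier. For example, minimize the coordinate along the common tangent over the intersection of two externally tangent discs.

For real-valued objectives and small $\varepsilon$, we also recover the rate stated in [1]. This case can be handled by standard arguments as well, since the multiplier set is compact.

**Corollary 1.** *Suppose that the $f_i$ are real-valued and convex, and that Assumption 2 holds. There is $\varepsilon_0>0$ such that every network run with $\sup_k\varepsilon(k)\le\varepsilon\le\varepsilon_0$ satisfies*

$$F(\hat x(\ell))-f^\star\le C(1/\ell+\varepsilon).$$

*The constant $C$ depends only on the problem, $\gamma$ and the initial point.*

*Proof.* See Subsection VI-C. $\square$

## V. A TWO-AGENT EXAMPLE

This section proves Theorem 2. Small errors first carry the dual variable far along the multiplier set, and then move the primal variables at almost no cost in disagreement.

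*The problem.* Put $k_0=0$. Choose integers $k_m$ with

$$k_1\ge2^{11},\qquad k_{m+1}\ge8k_m,\qquad k_m\varepsilon_{k_m}^2\ge2^{m+10}.$$

Set $s_m=(2^{m+8}/k_m)^{1/2}$. Then $s_1\le\frac12$, $s_{m+1}\le s_m/2$ and $2s_m\le\varepsilon_{k_m}$.

Let $Q_m=(1,s_m,2^{-m}s_m)$ and $Q_\infty=(1,0,0)$. Let $K_1$ be the closed convex hull of $0$ and the points $Q_m$, and let $K_2$ be the segment $[0,Q_\infty]$. With $t(x)$ the first coordinate of $x\in\mathbb R^3$, define

$$f_i(x)=t(x)+\iota_{K_i}(x),\qquad i=1,2.$$

On $K_i$ we have $\|x\|\le2t(x)$. Hence $0$ is the unique solution, and $\partial F(0)$ contains the ball of radius $\frac12$. In particular, $\lambda=0$ is a multiplier.

Put $\alpha_m=(-1,\,4/s_m,\,-2^{m+1}/s_m)$. For every $j\ge1$,

$$\alpha_m^TQ_j-1=-2+\frac{s_j}{s_m}\big(4-2^{m+1-j}\big)\le0,$$

with equality at $j=m$. Thus $\alpha_m$ is a subgradient of $f_1$ at every point of $[0,Q_m]$. Also, $-\alpha_m$ is a subgradient of $f_2$ at every point of $K_2$.

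Fix $m$, and write $\mu=(Q_m,Q_\infty)$ and $\nu=(\alpha_m,-\alpha_m)$. The polygonal path

$$(0,0)\ \to\ (0,\nu)\ \to\ (\mu,\nu)$$

lies in the graph of $\partial F$. Each leg has length at most $2^{m+3}/s_m$. Moreover, $\Pi\nu=0$ and $\|(I-\Pi)\mu\|\le s_m$.

*The run.* Suppose $y=\lambda=0$ at iteration $k_{m-1}$. From that iteration, let $(\mu_k,\nu_k)$ follow the path, rest at its end for $\lceil k_m/2\rceil$ steps, and return. Each step changes only one of $\mu_k,\nu_k$, by at most $s_m$. Each leg takes at most $\lceil k_m/32\rceil\le k_m/16$ steps.

Starting with $\delta_{k_{m-1}}=0$, define

$$\delta_{k+1}=\tfrac12\big(\delta_k+(\nu_{k+1}-\nu_k)-(\mu_{k+1}-\mu_k)\big),\qquad y(k)=\mu_k+\delta_k,\qquad\lambda(k)=\delta_k-\nu_k.$$

By induction, $\|\delta_k\|\le s_m$. Since $y(k)-\lambda(k)=\mu_k+\nu_k$, the exact local update gives $x(k+1)=\mu_k$. The recursion for $\delta_k$ is then exactly the multiplier update in (4). The consensus error is

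$$e^y(k)=y(k)-\Pi\big(y(k)+\lambda(k)\big)=(I-\Pi)\mu_k+(I-2\Pi)\delta_k,$$

which has norm at most $2s_m$.

After the return, $y(k)=\lambda(k)=\delta$ with $\|\delta\|\le s_m$, and $x(k+1)=0$. Choose $y(k+1)=\delta$. This uses an error of norm at most $s_m$ and gives $\lambda(k+1)=0$. Since $\delta\in\partial F(0)$, one exact iteration then gives $x=y=\lambda=0$.

The excursion ends by iteration $k_m/8+k_m/4+k_m/2+3\le k_m$. We use exact iterations until $k_m$ and then start the next excursion. All errors in excursion $m$ obey $\varepsilon(k)\le2s_m\le\varepsilon_{k_m}\le\varepsilon_k$.

At least half of the first $k_m$ iterates equal $\mu$, where $\|\mu\|\ge1$ and $F(\mu)=2$. Since $F$ is linear and nonnegative on its domain, $F(\hat x(k_m))\ge1$. This proves Theorem 2. $\square$

Take $\varepsilon_k=k^{-1/3}$ and omit finitely many excursions. This gives a single problem on which the ergodic objective error reaches $1$ infinitely often, under any fixed tolerance $\varepsilon>0$. Therefore Corollary 1 does not extend to all closed proper convex $f_i$ that are bounded below.

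## VI. CONCLUSION

For finite-dimensional closed convex problems with a nonempty compact solution set, inexact ADMM needs neither summable errors nor a multiplier. Among non-increasing tolerance sequences, exactly those of order $O(1/\sqrt k)$ are safe on every such problem. Arbitrarily slow decay is safe exactly on the stable problems.

Theorem 1 gives no rate of convergence. The constant $C_d$ obtained below is doubly exponential in $d$, so Theorem 3(a) describes the dependence on $\varepsilon$ and is not a practical numerical bound.

### A. Proof of Lemma 4

Write $E=\varepsilon N$. By (9),

$$A_{k+1}\le A_k+2\varepsilon\qquad(k_0\le k<k_1+N).\tag{13}$$

**Part (a).** Fix $k$, and put

$$W=\{k+1,\dots,k+N\},\qquad B^2=\frac1N\sum_{i\in W}\|w_i-w_{k+N}\|^2.$$

For $i<j$ in $W$, (5) and (6) give

$$\varphi_i-\varphi_j\ge\tfrac12\|w_i-w_j\|^2-\tfrac12\|w_i-w_{j-1}\|^2-\varepsilon A_k+X_j^Tv_i-X_i^Tv_j.$$

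Sum over all such pairs. The left side becomes

$$\sum_{i=1}^N(N+1-2i)\varphi_{k+i}=Z(\bar\varphi_k-\bar\varphi_{k+1}).$$

The squares telescope to $NB^2/2$. The last two terms sum to

$$\sum_{i\in W}X_i^T\Big(\sum_{j\in W,\,j<i}v_j-\sum_{j\in W,\,j>i}v_j\Big).$$

By (5), each vector in parentheses has norm at most $2A_k+E$. Using (12), we obtain

$$\frac ZN(\bar\varphi_k-\bar\varphi_{k+1})\ge\frac{B^2}2-\frac{EA_k}2-(R+\kappa A_k)(2A_k+E).\tag{14}$$

We now compare $B$ with $A_{k+N}$. Fewer than $N/4$ indices $i\in W$ have $\|w_i-w_{k+N}\|>2B$. For a lag $0\le\sigma\le N/2$, there are at least $N/2$ pairs $(i,i+\sigma)$ in $W$. One pair avoids all those indices, and so satisfies $\|w_i-w_{i+\sigma}\|\le4B$.

Shifting this pair forward by at most $2N$ steps and using (9), we find that every pair with lag $\sigma$ in $[k+N,k+2N]$ is at distance at most $4B+4E$. Every lag up to $N$ is a sum of two such lags. Hence $A_{k+N}\le8B+8E$, and

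$$B^2/2\ge A_{k+N}^2/256-E^2/2.$$

Let $D=A_k+H$. Then $E\le\kappa D$, $R+\kappa A_k\le\kappa D$ and $2A_k+E\le2D$. After substitution in (14), the negative terms total at most $3\kappa D^2\le2^{-10}(A_k^2+H^2)$ in absolute value. Thus

$$2^{10}\frac ZN(\bar\varphi_k-\bar\varphi_{k+1})\ge4A_{k+N}^2-A_k^2-H^2.$$

Adding $2A_k^2-2A_{k+N}^2$ proves (a).

**Part (b).** We show that each lasting increase of $A_k$ by a fixed factor requires a new value of the normalized velocity $U_k=N\bar v_k/A_k$, separated from all earlier ones.

*Step 1: averaged quantities.* We have $N^3/8\le Z\le N^3/6$. Hence $\pi_i\le2/N$ and $\sum_i|\pi_i-\pi_{i-1}|\le4/N$. Also $\pi_0=\pi_N=0$. Summation by parts and (5) give

$$\|\bar w_k-\bar w_{k+1}\|\le4A_k/N,\qquad\|\bar v_k\|\le4A_k/N+\varepsilon.\tag{15}$$

For $k<j\le k+N$, (5) also gives

$$v_j^T(w_j-\bar w_k)\le\tfrac12\|w_{j-1}-\bar w_k\|^2-\tfrac12\|w_j-\bar w_k\|^2+\varepsilon A_k.$$

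By summation by parts, the $\pi$-weighted sum of the right side is at most $2A_k^2/N+\varepsilon A_k$.

If $k\in[k_0,k_1]$ and $A_k\ge H$, then $R\le\kappa A_k$ and $\varepsilon\le\kappa A_k/N$. Together with (12), these bounds yield

$$\|\bar v_k\|\le\frac{5A_k}N,\qquad\|\bar X_k\|\le4\kappa A_k,\qquad\sum_i\pi_iv_{k+i}^T(w_{k+i}-\bar w_k)\le\frac{3A_k^2}N.\tag{16}$$

*Step 2: separation.* Suppose that $k_0\le s<t\le k_1$ and

$$A_s\ge8H,\qquad A_t\ge6A_s,\qquad A_k\ge A_s\quad(s\le k\le t).\tag{17}$$

We claim that $\|U_s-U_t\|\ge1/6400$. Put

$$Q=\sum_{k=s}^{t-1}A_k^2,\qquad\Delta=\bar\varphi_s-\bar\varphi_t,\qquad h=\bar w_s-\bar w_t.$$

By (13), in $2^{16}N$ steps the sequence $A_k$ grows by at most $2^{17}E\le16H\le A_t/3$. The $2^{16}N$ indices preceding $t$ therefore lie after $s$ and satisfy $A_k\ge A_t/2$. Consequently $Q\ge2^{14}NA_t^2$.

Summing (a) over $s\le k<t$ and using (13),

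$$2^{10}\frac ZN\Delta\ge\frac{63}{64}Q-2N(A_s+2E)^2\ge\frac Q2.$$

It follows, using (15) and (17) for the bound on $h$, that

$$\Delta\ge\frac{Q}{400N^2}\ge\frac{40A_t^2}N,\qquad\|h\|\le\frac{4Q}{NA_s}\le\frac{1600N\Delta}{A_s}.\tag{18}$$

Average (6) over $z=z_{s+i}$ and $z'=z_{t+j}$ with weights $\pi_i\pi_j$. Then do the same with $s$ and $t$ exchanged. By (16), we have $|\bar X_s^T\bar v_t-\bar X_t^T\bar v_s|\le40\kappa A_t^2/N\le A_t^2/N$. The two averaged inequalities therefore give

$$\bar v_s^Th\ge\Delta-\frac{4A_t^2}N\ge\frac\Delta2,\qquad\bar v_t^Th\le\Delta+\frac{4A_t^2}N\le\frac{3\Delta}2.$$

Hence

$$(U_s-U_t)^Th\ge\frac{N\Delta}{2A_s}-\frac{3N\Delta}{2A_t}\ge\frac{N\Delta}{4A_s}>0.$$

The bound on $\|h\|$ in (18) proves the claim.

*Step 3: packing.* Let $\Lambda=\max\{A_{k_0},H\}$. Consider each integer $j\ge1$ with $8^j\Lambda\le A_{k_1}$. Take the last $k\in[k_0,k_1]$ with $A_k<8^j\Lambda$, and let $s_j$ minimize $A$ over $(k,k_1]$. By (13),

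$$8^j\Lambda\le A_{s_j}\le8^j\Lambda+2\varepsilon\le\tfrac43\,8^j\Lambda.$$

Also $A\ge A_{s_j}$ throughout $[s_j,k_1]$. Thus the $s_j$ increase with $j$, and every pair of them satisfies (17).

The vectors $U_{s_j}$ lie in the ball of radius $5$ in $\mathbb R^d$ and are pairwise at least $1/6400$ apart. Comparing volumes shows that there are at most $64001^d$ of them. This proves (b) with $C_d=8^{1+64001^d}$. $\square$

### B. Proof of Theorem 1

By Lemma 1, it suffices to study an orbit with $\|\xi_k\|\le\beta/\sqrt k$, where $\beta>0$. Constants below may depend on the problem and the orbit, but not on $k$, $\ell$ or $t$.

*Step 1: growth.* Apply Lemma 2 with $\eta=1$. Using (8), the boundedness of $\Omega^*$ and $M\|v\|\le\frac12(M^2+\|v\|^2)$, we get

$$0\le c\|X_k\|+\varphi_k\le C_1+\tfrac12\|z_k\|^2-\tfrac12\|w_k\|^2.$$

Since $\|z_k\|\le\|w_{k-1}\|+\beta/\sqrt k$, induction gives $\|w_k\|\le K\sqrt k$ for any $K\ge\|w_1\|$ with $K^2\ge2K\beta+\beta^2+2C_1$. It follows that

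$$c\|X_k\|+\varphi_k\le C_2+\tfrac12\|w_{k-1}\|^2-\tfrac12\|w_k\|^2.\tag{19}$$

For $W=\{k+1,\dots,k+m\}$ with $k+m\le6\ell$, summation gives

$$\big[c\|X\|+\varphi\big]_W\le C_2+\frac{K\sqrt{6\ell}}m\,\|w_k-w_{k+m}\|.\tag{20}$$

*Step 2: bounded oscillation on windows of length comparable to $\sqrt\ell$.* Let $\ell$ be large. Set $\varepsilon=\beta/\sqrt\ell$ and $\theta_0=K\sqrt6/(c\kappa)$, and let $N$ be the least even integer that is at least $\theta_0\sqrt\ell$.

By (20), Lemma 4 applies on $[\ell,5\ell]$ with $R=C_2/c$, and $H=O(1)$. Furthermore, $\ell$ is comparable to $N^2$, and on this interval $A_k=O(N)$. From (19) and (13),

$$\sum_{k=\ell}^{5\ell}\bar\varphi_k=O(\ell),\qquad0\le V_k=O\big(N^2\bar\varphi_k+NA_k^2+N\big).\tag{21}$$

We use Lemma 4(a) twice.

- By (21), some $s\in[\ell,2\ell]$ has $V_s=O(N^3)$. Summing from $s$ gives $\sum_{k=2\ell}^{3\ell}A_k^2=O(N^3)$.
- Then (21) gives $\sum_{k=2\ell}^{3\ell}V_k=O(N^4)$, so some $s'\in[2\ell,3\ell]$ has $V_{s'}=O(N^2)$. Summing from $s'$ gives $\sum_{k=3\ell}^{4\ell}A_k^2=O(N^2)$.

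Hence $A_{k_0}=O(1)$ for some $k_0\in[3\ell,4\ell]$. Lemma 4(b) extends this to all later indices in the interval:

$$\max_{4\ell\le k\le5\ell}A_k=O(1).\tag{22}$$

*Step 3: optimality on short windows.* Fix $0<\theta\le\theta_0$. Constants may now also depend on $\theta$. For large $t$, put

$$\ell=\lceil t/5\rceil,\qquad m=\lceil\theta\sqrt\ell\,\rceil\le N,\qquad W=\{t-m+1,\dots,t\}.$$

By (22), the points $w_{t-m},\dots,w_t$ form a set of diameter $O(1)$. As $t\to\infty$, (5), (11) and (20) give

$$\|[v]_W\|=O(\ell^{-1/2}),\qquad\big[\|v\|^2\big]_W\to0,\qquad\Gamma\to0,\qquad\big[\|X\|+\varphi\big]_W=O(1).\tag{23}$$

We claim that $\limsup_t[v]_W^T[w]_W\le0$. The vectors $[w]_W/\sqrt\ell$ are bounded, so it suffices to consider a subsequence on which they converge to some $\omega$.

For any $x^\circ\in\operatorname{dom}F$ and $y^\circ\in\operatorname{dom}g$, the definition of the conjugates gives

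$$\varphi_k\ge v_k^Tx^\circ+(w_k-X_k)^T(y^\circ-x^\circ)-F(x^\circ)-g(y^\circ).$$

Average over $W$, divide by $\sqrt\ell$ and use (23). In the limit, $\omega^T(y^\circ-x^\circ)\le0$.

By convexity, $[v]_W\in\operatorname{dom}g-\operatorname{dom}F$, so $\omega^T[v]_W\le0$. Therefore

$$[v]_W^T[w]_W\le\big(\sqrt\ell\,[v]_W\big)^T\big([w]_W/\sqrt\ell-\omega\big)\to0,$$

which proves the claim. Since $G\le v^Tw$ by (8), and $\Gamma\to0$,

$$\limsup_t\,[G]_W\le0.\tag{24}$$

Define $\Theta(z)=\operatorname{dist}(X(z),\Omega^*)+\|v(z)\|$. Lemma 2, applied with arbitrary $\eta>0$, together with (23) and (24), shows that $[\Theta]_W\to0$.

*Step 4: the last iterate.* The points $z_k$, $k\in W$, form a set of bounded diameter. Cover it by $J$ sets of diameter at most $\theta$, with $J$ independent of $t$. One of these sets contains $z_i$ for all $i$ in a set $I\subset W$ with $|I|\ge m/J$.

Let $j=\max I$. For $i\in I$, the indices $i+t-j$ are distinct and lie in $W$. By (9),

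$$\|z_{i+t-j}-z_t\|\le\theta+2\varepsilon m.$$

The function $\Theta$ is nonnegative and $2$-Lipschitz, so

$$\Theta(z_t)\le J\,[\Theta]_W+2(\theta+2\varepsilon m).$$

Thus $\limsup_t\Theta(z_t)\le2\theta(1+2\beta)$. Letting $\theta\downarrow0$ gives $\operatorname{dist}(X_t,\Omega^*)\to0$ and $v_t\to0$. Also,

$$\|Y_{k+1}-Y_k\|\le\|z_{k+1}-z_k\|\le\|v_k\|+\|\xi_{k+1}\|.\tag{25}$$

Lemma 1(a) now gives both limits for the run.

*Step 5: the ergodic objective.* For a network run, use the orbit of Lemma 1(b), for which $G_k=F(x(k+1))$. Fix $\theta$ and partition a long initial interval, backwards from its end, into the windows of Step 3, leaving a bounded initial part. Then (24) shows that the Cesàro means of $G_k$ have upper limit at most $0$. By convexity, $\limsup F(\hat x(\ell))\le0$.

We also have $\operatorname{dist}(\hat x(\ell),\Omega^*)\to0$. Compactness of $\Omega^*$ and lower semicontinuity give $\liminf F(\hat x(\ell))\ge0$. $\square$

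### C. Proofs of Theorem 3 and Corollary 1

Since $X=Y-v$ and $a+b=v$,

$$Y(z)\ \text{ minimizes (3), with finite value, for }\ (u,q)=(-v(z),v(z)).\tag{26}$$

**Part (a).** Under either hypothesis, there are $\delta,R>0$ such that

$$\|v(z)\|\le\delta\quad\Longrightarrow\quad\|X(z)\|\le R.\tag{27}$$

Put $A=C_d\max\{16,(R+4)/\kappa\}$ and $C^2=A^2+2A+5$. Let $0<\varepsilon\le1$ satisfy $C^2\varepsilon+\varepsilon^2\le\delta^2$. Consider an orbit $(z_k)_{k\ge0}$ with $\|\xi_k\|\le\varepsilon$.

Step 4 of Subsection VI-B, applied to an exact orbit, supplies a point $z_0^\circ$ with $\|v(z_0^\circ)\|\le\varepsilon$. Let $z_k^\circ$ be the orbit that starts there and has the *same errors* $\xi_k$. We prove by induction that

$$\|v_t^\circ\|^2\le C^2\varepsilon\qquad(t\ge0).\tag{28}$$

Take $N=2\lceil1/\varepsilon\rceil$, so that $2\le\varepsilon N\le4$. For $t\le N$, (10) gives $\|v_t^\circ\|^2\le5\varepsilon$. Moreover, (7) gives

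$$\|w_k^\circ-w_0^\circ\|\le\|z_k^\circ-z_0^\circ\|\le\|w_{k-1}^\circ-w_0^\circ\|+2\varepsilon,$$

so $A_0^\circ\le16$.

Let $t>N$, and suppose (28) holds before $t$. By (10) and (27), $\|X_j^\circ\|\le R$ for all $j\le t$. Lemma 4(b) on $[0,t-N]$ gives $A^\circ_{t-N}\le A$. Apply (11) to the last $N$ indices, and then (10), to obtain

$$\|v_t^\circ\|^2\le A^2/N+2\varepsilon A+\varepsilon^2+N\varepsilon^2\le C^2\varepsilon.$$

This proves (28).

Because the two orbits share their errors, (7) gives

$$\|z_{k+1}-z_{k+1}^\circ\|^2+\|v_k-v_k^\circ\|^2\le\|z_k-z_k^\circ\|^2.\tag{29}$$

Hence $v_k-v_k^\circ\to0$, and $\limsup\|v_k\|\le C\sqrt\varepsilon$. Apply this to tails of the orbit in Lemma 1(a). With (25), it proves (a) after adjusting the constants.

*Remark.* For orbits, the constant $C$ depends only on $d$ and $R$, and with this uniformity the exponent $1/2$ is optimal. Let $F$ and $g$ be the indicators of two diameters of the unit disc at an acute angle $\vartheta$. On the disc, $T$ is $\cos\vartheta$ times a rotation by $\vartheta$. Errors of norm $\varepsilon=1-\cos\vartheta$ keep an orbit on the unit circle, where $\|v\|=\sin\vartheta\ge\sqrt\varepsilon$.

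**Part (b).** The bound on $\limsup\|v_k\|$, (26) and Lemma 1(a) show that (i) implies (ii). Clearly (ii) implies (iii). We assume that (i) fails and construct a run violating (iii).

*Small residuals far from $\Omega^*$.* We use the standard penalization proof of the fuzzy sum rule [17]. Let $y^\circ$ minimize (3) with finite value. On the closed unit ball about $(y^\circ+u,y^\circ)$, minimize

$$F(x)+g(y)-q^Ty+\tfrac j2\|x-y-u\|^2+\tfrac12\|y-y^\circ\|^2.$$

As $j\to\infty$, comparison with the center forces $x-y-u\to0$. Lower semicontinuity and the optimality of $y^\circ$ then force $y\to y^\circ$. For large $j$ the minimizer is interior. Hence there are $a\in\partial F(x)$ and $b\in\partial g(y)$ with $a+b=q-(y-y^\circ)$.

Put $z=y+b$. Then $Y(z)=y$ and $X(z)=\operatorname{prox}_F(y-b)$, while $x=\operatorname{prox}_F(x+a)$. Nonexpansiveness gives

$$\|v(z)\|\le2\|x-y\|+\|a+b\|.$$

The right side tends to $2\|u\|+\|q\|$. The failure of (i) therefore gives $\eta>0$ and points $z^m$ with

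$$v(z^m)\to0,\qquad\operatorname{dist}(X(z^m),\Omega^*)\ge\eta.$$

*Visiting these points.* Fix $m$, and put $r=v(z^m)$. The nonexpansive map $z\mapsto Tz+r$ has the closed convex fixed-point set $\{v=r\}$, which contains $z^m$. By (29), its iterates from any point are bounded and satisfy $v_k\to r$. They therefore come arbitrarily close to that set.

An additional error of norm at most $1/m$ puts the orbit in the set. Finitely many further additional errors of that size move it along a segment to $z^m$. Thus $z^m$ can be reached from any point in finitely many steps, with errors of norm at most $\|v(z^m)\|+1/m$.

Concatenating these pieces gives an orbit with $\xi_k\to0$ that visits every $z^m$. By Lemma 1(a), it is realized by a run with $e^y\equiv0$ and $e^x(k)=\xi_k$. In the network case, Lemma 1(b) realizes it by a network run with

$$e^y(1)=0,\qquad e^y(k+1)=\tfrac12\big(e^y(k)+S\xi_{k+1}\big),$$

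and these errors also tend to zero. In both cases (iii) fails. $\square$

**Proof of Corollary 1.** The problem is stable by Proposition 1, so (27) holds. Subgradients of the real-valued convex function $F$ are bounded on bounded sets, and $z=X+2v-a$. Hence the set $\{z:\|v(z)\|\le\delta\}$ is bounded.

The orbit of Lemma 1(b) has errors at most $3\varepsilon$. For small $\varepsilon$, its comparison orbit stays in this bounded set by (28). By (29), $z_k$ and $w_k$ are then bounded, uniformly over all admissible errors. Now (8) gives

$$F(x(k+1))=G_k\le\tfrac12\|z_k\|^2-\tfrac12\|z_{k+1}\|^2+O(\varepsilon).$$

Summing over $k$ and using the convexity of $F$ proves the corollary. $\square$
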